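# Recognizing a Warped Copy of a Stored Time Series Takes exp Θ(√(log n log log n)) Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-warp-invariant (twi) distance accelerates dynamic time warping (dtw) by first collapsing constant segments. This step reads the whole input. We study how much of the reading can be avoided. The task is to decide whether a time series of length $n$ is a warped copy of another one or has squared twi-distance at least $\varepsilon n$ from it. If the second series is a stored prototype, then $\exp\Theta(\sqrt{\log n\log\log n})$ reads are necessary and sufficient for every small fixed $\varepsilon$. The lower bound needs only three values, whereas a constant number of reads suffices for two values. If both series must be read, the complexity is $n^{2/5+o(1)}\varepsilon^{-4/5}$ for all small $\varepsilon\ge n^{-3/14}$. The second result also strengthens recent lower bounds for testing parenthesis languages.

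## 1 Introduction

Nearest-neighbor methods in time series mining compare a query with stored prototypes, often by the dtw-distance [10]. Jain [7] showed that two time series have dtw-distance zero exactly when collapsing their constant segments gives the same *condensed form*. His twi-distance is the dtw-distance between condensed forms. It is warping-invariant, and it takes time $O(n+m^2)$ for series of length $n$ whose condensed forms have length at most $m$.

The twi-distance gains most on highly compressible series. For these series, the dominant cost is the scan that condenses them. One might hope to replace the scan by a small sample when only a coarse answer is needed. For the Euclidean distance on $[0,1]^n$, a sample of $O(1/\varepsilon)$ elements separates squared distance zero from squared distance $\varepsilon n$. Under warping, however, we do not know where a sampled element belongs in the condensed form. This raises three questions:

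1. Can we recognize a warped copy of a stored prototype from a constant or polylogarithmic number of elements?
2. If not, how many elements are needed?
3. What changes if neither series has been condensed in advance?

The answer to the first question is negative. We construct two distant three-valued prototypes whose expansions cannot be told apart with fewer than $\exp(c\sqrt{\log n\log\log n})$ reads. The bound is unconditional and covers adaptive randomized algorithms.

For the second question, we give an algorithm that matches this bound up to the constant in the exponent.

For the third question, the exponent $2/5$ is known for constant $\varepsilon$ from an equivalent problem on words [3, 5, 11]. We determine the dependence on $\varepsilon$ and on the compression ratio, up to a subpolynomial factor, outside one intermediate range.

Section 2 states the main results and reviews earlier work. Section 3 discusses consequences and limitations, and Section 4 concludes. All proofs are in the appendix.

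## 2 The Read Complexity of the TWI-Distance

This section recalls the twi-distance, defines the decision problem, and presents the bounds.

### 2.1 The TWI-Distance

We consider time series with values in $[0,1]$ and write $[n]=\{1,\dots,n\}$. A *warping path* for $x$ and $y$ leads from $(1,1)$ to $(|x|,|y|)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. The squared dtw-distance $\delta(x,y)^2$ is the minimum over such paths of the sum of $(x_i-y_j)^2$ over their points $(i,j)$.

An *expansion* of $x$ repeats some of its elements. The *condensed form* $x^*$ deletes every element that equals its predecessor. The twi-distance is $\delta^*(x,y)=\delta(x^*,y^*)$. It vanishes if and only if $x^*=y^*$.

### 2.2 The Identification Problem

Let $k\le m\le n$ be known integers. The input consists of time series $x,y$ of length $n$ with $|x^*|,|y^*|\le m$. An algorithm must

- accept with probability at least $2/3$ if $\delta^*(x,y)=0$;
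- reject with probability at least $2/3$ if $\delta^*(x,y)^2\ge k$.

It reads one element at a time and may choose positions adaptively. We write $Q_1(n,m,k)$ for the least worst-case number of reads when $y^*$ is given for free. We write $Q_2(n,m,k)$ when both series must be read. Clearly $Q_1\le Q_2$.

**Example 1.** With $\delta$ in place of $\delta^*$, sampling is useless. Let $y=(0,1,\dots,1,0)$ and $x=(0,\dots,0)$. Then $\delta(x,y)^2=n-2$. Changing any one interior element of $x$ to $1$ makes the distance zero. Detecting this element takes $\Omega(n)$ reads. □

**Example 2.** Suppose both series take values in $\{0,1\}$. Their condensed forms alternate, so for $k\ge4$ it suffices to estimate the two condensed lengths within $k/10$. By Chebyshev's inequality, this takes $O(nm/k^2)$ random pairs of adjacent elements. For $m=n$ and $k=\varepsilon n$, the number of reads is $O(1/\varepsilon^2)$. □

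### 2.3 Main Results

Let
$$\Lambda(m)=\exp\sqrt{\log m\,\log\log m}.$$
This function grows faster than every power of $\log m$ and more slowly than every power of $m$. Below, $c,C,\varepsilon_0$ are suitable positive absolute constants, and we assume $C\le k\le\varepsilon_0m$. All lower bounds hold for values in $\{0,\frac12,1\}$.

**Theorem 3.** *For a stored prototype,*
$$c\cdot\max\left\{\frac nk\,\Lambda(k)^c,\ \ n\min\left(1,\frac m{k^2}\right)\right\}\ \le\ Q_1(n,m,k)\ \le\ \Lambda(m)^C\,\frac{nm}{k^2}.$$
*In particular, for fixed $0<\varepsilon\le\varepsilon_0$,*
$$Q_1(n,m,\lfloor\varepsilon m\rfloor)=\frac nm\,\exp\Theta\left(\sqrt{\log m\log\log m}\right).$$

Thus a third value changes the complexity in Example 2 from constant to super-polylogarithmic. The next result shows what is lost when the prototype is not stored.

**Theorem 4.** *For two series that must be read,*
$$Q_2(n,m,k)\le\Lambda(m)^C\,n\left(\frac m{k^2}+\frac{m^{1/5}}{k^{4/5}}\right).$$
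*If $k\ge m^{11/14}$, then $Q_2(n,m,k)\ge c\,n\,m^{1/5}/k^{4/5}$.*

Together with the trivial bound $2n$, the two theorems determine $Q_2$ up to a factor $m^{o(1)}$ whenever $k\le m^{2/3}$ or $k\ge m^{11/14}$.

> **Box 1. A Short Review of Related Query Bounds**
>
> Andoni, Krauthgamer, and Onak [1] studied edit distance when one word is known. They proved that $\alpha$-approximation needs $2^{\Omega(\log n/(\log\alpha+\log\log n))}$ queries. The lower bound of Theorem 3 borrows their recursive substitution of randomly shifted random words and their comparison of distributions by probability ratios. Their shifts cost edits, and their bound disappears at distance zero. Our shifts must preserve the condensed form exactly. They arise from replications that the algorithm can inspect and count, and the construction must keep them hidden nonetheless.
>
> Building on Parnas, Ron, and Rubinfeld [9], Fischer, Magniez, and Starikovskaya [3] introduced the problem of testing whether two words agree after deleting blanks. For constant $\varepsilon$ and every $\eta>0$, they proved the bounds $O(n^{2/5+\eta})$ and $\Omega(n^{1/5})$. Strauss [11] and, independently, Jackman, Palit, and Raskhodnikova [5] raised the lower bound to $\Omega(n^{2/5})$. Strauss also improved the tester's dependence on $\varepsilon$. We know of no earlier matching bounds in $\varepsilon$. Our algorithm combines the recursive birthday sampling of [3] with sampling at several precisions, as in [1].

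## 3 Consequences and Limitations

This section applies the bounds to classification and to the testing of words.

### 3.1 The Cost of the Nearest-Neighbor Rule

The hard inputs behind the first bound of Theorem 3 come from just two warping classes. Hence even noiseless classification with a large margin is affected.

**Corollary 5.** *For all large $m$ and all $n\ge m$, there are three-valued prototypes $y,y'$ of length at most $m$ with $\delta^*(y,y')^2\ge cm$ and the following property. Given a length-$n$ expansion of one of them, finding its nearest prototype with probability $2/3$ takes at least $c(n/m)\Lambda(m)^c$ reads. This holds for both the dtw- and the twi-distance.*

### 3.2 Testing Words with Blanks

*Residual-string equality*, also called truestring equivalence, is the property that two length-$n$ words over two letters and a blank agree after deleting the blanks. An *$\varepsilon$-tester* distinguishes inputs with a property from inputs in which an $\varepsilon$-fraction of the symbols must be changed to obtain it.

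**Corollary 6.** *For $n^{-3/14}\le\varepsilon\le\varepsilon_0$, the query complexity of $\varepsilon$-testing residual-string equality lies between $c\,n^{2/5}\varepsilon^{-4/5}$ and $\Lambda(n)^Cn^{2/5}\varepsilon^{-4/5}$. The lower bound also holds for the language of balanced parentheses of two types.*

### 3.3 Limitations

The upper bounds count reads only, and we do not claim sublinear running time. The bounds on $Q_2$ do not match for $m^{2/3}<k<m^{11/14}$. The constants are large, so the results concern worst-case growth and do not predict behavior on benchmark data.

## 4 Conclusion

Warping-invariance makes sampling possible where the dtw-distance forces a linear scan. For a stored prototype, the scan can be reduced to $\exp\Theta(\sqrt{\log n\log\log n})$ reads and no further. Without a stored prototype, polynomially many reads remain necessary. The constant in the first exponent and the intermediate range of Theorem 4 remain open.

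## Appendix A. Proofs

Sections A.1 and A.2 translate the problem into one on words. Section A.3 constructs the two prototypes. Sections A.4 and A.5 prove the remaining lower bounds. Section A.6 gives the algorithm, and Section A.7 assembles the results.

### A.1 Words and Edit Distance

Let $\operatorname{lcs}(u,v)$ be the length of a longest common subsequence. The least number of insertions and deletions turning $u$ into $v$ is $\operatorname{ed}(u,v)=|u|+|v|-2\operatorname{lcs}(u,v)$. The first lemma is elementary; see [2] for a comparison of this kind under unit mismatch costs.

**Lemma 7.** *We have $\delta^*(x,y)^2\le\operatorname{ed}(x^*,y^*)$. For values in $\{0,\frac12,1\}$, we also have $\operatorname{ed}(x^*,y^*)\le16\,\delta^*(x,y)^2$.*

*Proof.* Extend the matched pairs of a longest common subsequence to a warping path. A gap with $p$ and $p'$ unmatched elements needs $\max(p,p')$ extra points, each of cost at most one. This proves the first claim.

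For the second claim, take an optimal path for $x^*,y^*$. It has $z\le4\delta^*(x,y)^2$ mismatched points. Discard these points and their successors. Adjacent elements of a condensed form differ, so a step between two matched points is diagonal. The remaining points therefore increase strictly in both coordinates. Thus $\operatorname{lcs}\ge\max(|x^*|,|y^*|)-2z$, and $\operatorname{ed}\le4z$. □

The next lemma is a variant of the substitution estimates in [1].

**Lemma 8.** *Let $B$ substitute a word $B_a$ of length $t$ for each letter $a$. If $\operatorname{lcs}(B_a,B_{a'})\le\lambda t$ for all $a\ne a'$, then*
$$\operatorname{lcs}(B(u),B(v))\le t\operatorname{lcs}(u,v)+\lambda t(|u|+|v|).$$
*In particular, repeating every letter $t$ times multiplies $\operatorname{ed}$ by at least $t$.*

*Proof.* Fix an optimal alignment. Join block $i$ of $B(u)$ to block $j$ of $B(v)$ if they contain a matched pair. These edges do not cross, so there are at most $|u|+|v|$ of them. An edge with $u_i\ne v_j$ carries at most $\lambda t$ matched pairs.

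Every matching among the other edges is a common subsequence of $u$ and $v$. By König's theorem, at most $\operatorname{lcs}(u,v)$ blocks cover these edges. Each block contains $t$ letters. The last claim is the case $\lambda=0$. □

For a word $u$ of positive integers, define its *unary code* by $\operatorname{un}(u)=\mathtt a^{u_1}\mathtt b\,\mathtt a^{u_2}\mathtt b\cdots$.

**Lemma 9.** $\operatorname{ed}(u,v)\le3\operatorname{ed}(\operatorname{un}(u),\operatorname{un}(v))$.

*Proof.* Decode any word over $\{\mathtt a,\mathtt b\}$ by splitting it at the letters $\mathtt b$ and listing the lengths of the parts. One insertion or deletion changes this list by at most three insertions and deletions. The code $\operatorname{un}(u)$ decodes to $u$ followed by $0$. □

We also use a standard estimate. For two independent uniform words of length at most $t$ over $r$ letters, and an integer $j\ge4t/\sqrt r$,
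$$\Pr[\operatorname{lcs}\ge j]\le\binom tj^2r^{-j}\le\left(\frac{e^2t^2}{j^2r}\right)^j\le2^{-j}.\tag{1}$$

### A.2 From Padded Words to Time Series

A *padded word* is a sequence of cells, each holding a letter or a blank $\diamond$. Its *residue* is obtained by deleting the blanks.

An *$(\ell,e,q)$-instance* consists of two distributions, *yes* and *no*, on pairs $(X,Y)$ of padded words over $\{\mathtt a,\mathtt b\}$ of length $\ell$. We require:

1. Under *yes*, the residues are equal.
2. Under *no*, their edit distance is at least $e$ with probability at least $0.99$.
3. For every algorithm with at most $q$ queries, the two acceptance probabilities differ by at most $0.1$.

Shorter words are filled up with blanks. The instance is *stored* if $Y$ is the same fixed word in both distributions.

**Lemma 10.** *Let $2\ell+1\le m\le n$ and $e\ge16k$. An $(\ell,e,q)$-instance gives $Q_2(n,m,k)=\Omega(qn/\ell)$. A stored instance gives the same bound for $Q_1$.*

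*Proof.* Put $\rho=\lfloor(n-1)/(2\ell)\rfloor$. Replace every cell by $\rho$ places. One uniformly random place carries the original symbol, and the others are blank. Then apply
$$\mathtt a\mapsto(\tfrac12,0),\qquad\mathtt b\mapsto(1,0),\qquad\diamond\mapsto(0,0).$$
Prepend a zero and append zeros up to length $n$.

The condensed form depends only on the residue and has length at most $2\ell+1$. Deleting its zeros recovers the residue and cannot increase edit distances. By Lemma 7, residues at distance at least $e$ give squared twi-distance at least $k$.

Simulate an algorithm with $T$ reads, querying an original cell only when its carrier is first hit. While fewer than $\rho/2$ places of a cell have been read, a read discovers the carrier with probability at most $2/\rho$. At most $2T/\rho$ cells reach this threshold. The expected number of queries is therefore at most $4T/\rho$.

If $T\le q\rho/400$, the simulation exceeds $q$ queries with probability at most $0.01$. Stopping it at that point leaves a difference of at least $1/3-0.03$ between the acceptance probabilities. This contradicts condition 3. □

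### A.3 Two Prototypes That Are Hard to Tell Apart

This section proves the main lower bound. We build words of $h$ levels. Identifying a letter on one level will require identifying $h$ letters on the level below.

Let $h$ be sufficiently large, and put
$$r=(64h)^2,\qquad A=h^{48h},\qquad t=A^2.$$

**Lemma 11.** *There are words $B_a\in[r]^t$, for $a\in[r]$, with the following properties.*

1. *All $B_a$ have the same first $A$ letters and the same last $A$ letters.*
2. *For $a\ne a'$, we have $\operatorname{lcs}(B_a,B_{a'})\le t/(8h)$.*
3. *Let $A/(2h)\le N\le A$ and $\sigma\sim\operatorname{Bin}(N,\frac12)$. For all $a$, all $\nu\le h$, all distinct $p_1,\dots,p_\nu\in[t-N]$, and all letters $c_1,\dots,c_\nu$,*
$$\Big|\Pr_\sigma\big[B_a[p_i+\sigma]=c_i\text{ for all }i\big]-r^{-\nu}\Big|\le h^{-3h}r^{-\nu}.$$

*Proof.* Choose the common prefix, the common suffix, and the $r$ middle parts independently and uniformly. By (1), with probability $1-o(1)$ any two middle parts have $\operatorname{lcs}$ at most $t/(16h)$. The prefixes and suffixes add at most $4A\le t/(16h)$. This gives property 2.

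Each $B_a$ is uniform on $[r]^t$. As a function of its letters, the probability in property 3 has mean $r^{-\nu}$. Changing letter $z$ changes this function by at most $d_z=\sum_i\Pr[\sigma=z-p_i]$. We have $\sum_zd_z\le h$ and $d_z\le h/\sqrt N$. Hence $\sum_zd_z^2\le h^3/\sqrt A$.

McDiarmid's inequality [8] bounds the probability of a deviation $w$ by $2\exp(-2w^2/\sum_zd_z^2)$. For $w=A^{-1/8}$, this is at most $2\exp(-2A^{1/4}/h^3)$. There are only $\exp O(h^2\log h)$ conditions, so all deviations are at most $w$ with probability $1-o(1)$. Finally, $A^{-1/8}=h^{-6h}\le h^{-3h}r^{-h}$ for $h\ge4096$. □

Fix such words. We define random padded words $X_j(a)$ of length $(t+A)^j$, starting with $X_0(a)=a$. The word $X_j(a)$ consists of equally long *slots*: first $A$ left slots, then $t-A$ middle slots, and then $A$ right slots.

- Every middle slot is occupied.
- For each $i\in[A]$, an independent fair coin decides which one of the $i$-th left slot and the $i$-th right slot is occupied.
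- The $z$-th occupied slot has *rank* $z$ and *letter* $B_a[z]$. It holds an independent copy of $X_{j-1}(B_a[z])$.
- Unoccupied slots are blank.

Exactly $t$ slots are occupied. Thus the residue of $X_j(a)$ is always the $j$-fold substitution $B^j(a)$.

**Lemma 12.** *Let $\gamma=3h^{-3h}$ and $j\le h$. For every set $S$ of fewer than $h^j$ cells, every assignment $\omega$ to $S$, and all letters $a,a'$,*
$$\Pr[X_j(a)|_S=\omega]\le e^{\gamma(2^j-1)|S|}\,\Pr[X_j(a')|_S=\omega].$$

*Proof.* We use induction on $j$. The claim is trivial for empty $S$, which covers $j=0$. Otherwise, call a slot *heavy* if it contains at least $h^{j-1}$ cells of $S$, and *light* if not. Fewer than $h$ slots are heavy.

There is an interval $G\subseteq[A]$ of at least $(A-h)/h$ indices whose left and right slots are all light. Call an index of $G$ *free* if neither of its slots meets $S$. The number $N$ of free indices is at least $(A-h)/h-h^h\ge A/(2h)$.

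Condition on the coins of all indices that are not free. This determines the occupancy of every slot meeting $S$. Let $\sigma\sim\operatorname{Bin}(N,\frac12)$ count the occupied left slots with free indices. An occupied heavy slot has one of three locations.

1. It precedes the left slots of $G$. Its rank is determined and at most $A$.
2. It follows the right slots of $G$. Its rank is determined and greater than $t-A$.
3. It lies between these two groups. Its rank is $p+\sigma$ for a determined $p\in[t-N]$. Different slots have different $p$.

By Lemma 11(1), letters in the first two locations do not depend on $a$. By Lemma 11(3), the joint laws of all heavy letters under $a$ and $a'$ therefore agree pointwise within the factor $(1+h^{-3h})/(1-h^{-3h})\le e^\gamma$.

Given all coins, the probability of $\omega$ is a product over the slots meeting $S$. In this product, replace the letter of every occupied light slot by the letter $1$. By induction, the product changes in either direction by a factor of at most $\exp(\gamma(2^{j-1}-1)|S|)$. Under our conditioning, the new product is a fixed non-negative function of the heavy letters. Its expectations under $a$ and $a'$ thus agree within $e^\gamma$.

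Undoing the replacement under $a'$ gives the total exponent
$$2\gamma(2^{j-1}-1)|S|+\gamma\le\gamma(2^j-1)|S|.$$
Averaging over the conditioned coins completes the induction. □

**Proposition 13.** *For every large $\ell$, there is a stored $(\ell,\ell/12300,\Lambda(\ell)^c)$-instance in which $X$ has one fixed residue under each distribution.*

*Proof.* Consider $X_h(1)$ and $X_h(2)$. Every leaf of a decision tree of depth less than $h^h$ is an event covered by Lemma 12. Hence acceptance probabilities agree within the factor $\exp(\gamma2^hh^h)\le1.1$. This extends to randomized algorithms by averaging.

Applying Lemma 8 a total of $h$ times gives $\operatorname{lcs}(B^h(1),B^h(2))\le t^h/4$.

It remains to reduce the alphabet. By (1), there are $r$ words in $[1024]^h$ with pairwise $\operatorname{lcs}$ at most $h/8$. Substitute them for the letters, and substitute $h$ blanks for each blank. The two residues now have length $L=ht^h$ and $\operatorname{lcs}$ at most $L/2$. Their edit distance is therefore at least $L$.

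Next apply the unary code, filling the image of every cell with blanks to length $1025$. The padded length becomes $\ell_h=1025h(t+A)^h\le2050L$. By Lemma 9, the edit distance is at least $L/3\ge\ell_h/6150$.

Take the largest $h$ with $\ell_h\le\ell$, and repeat every cell $\lfloor\ell/\ell_h\rfloor$ times. By Lemma 8, the edit distance is at least $\ell/12300$. Each final cell depends on one original cell, so the query bound persists. Let $X$ come from $X_h(1)$ under *yes* and from $X_h(2)$ under *no*, and let $Y$ be the first residue.

Since $\log\ell=\Theta(h^2\log h)$, we have $h\log h=\Theta(\sqrt{\log\ell\log\log\ell})$. □

### A.4 Letters That Are Slow to Read

This section encodes a bit so that reading it requires counting. We use the squared Hellinger distance $H^2(p,p')=1-\sum_z\sqrt{p(z)p'(z)}$. The total variation distance satisfies $\operatorname{TV}^2\le2H^2$. For coins with probabilities $p,p'\in[\frac14,\frac34]$, we have $H^2\le(p-p')^2$.

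The following is a discrete form of a standard estimate for Hellinger processes [6].

**Lemma 14.** *Let $P,Q$ be laws of a finite sequence of answers. Let $H_i^2$ compare the conditional laws of answer $i$ given the earlier answers, with $H_i=0$ after a history impossible under $Q$. For $0<\eta<1$,*
$$\operatorname{TV}(P,Q)\le P\Big[\sum_iH_i^2>\eta\Big]+\sqrt{2\eta}.$$

*Proof.* After histories impossible under $Q$, let $Q$ use the conditional laws of $P$. Let $Q'$ follow $Q$ as long as the running sum, including the current step, is at most $\eta$. Afterwards it follows $P$.

Backward induction, using $(1-a)(1-b)\ge1-a-b$, gives $H^2(P,Q')\le\eta$. The laws $Q$ and $Q'$ agree on the event $G=\{\sum_iH_i^2\le\eta\}$. Hence every event $E$ satisfies $P(E)\le P(G^c)+Q(E\cap G)+\sqrt{2\eta}$. □

Let $D\ge1$ be an integer, and let $M\ge200D$ be a multiple of $10$. The *slow word* of a bit $\xi$ has $M$ cells. A uniformly random set of $M/2+\xi D$ cells holds $\mathtt a$, and the other cells are blank. From now on, put $\gamma=2D/M$. A *sample* of $\xi$ is a fresh random sign with mean $\gamma(2\xi-1)$.

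**Lemma 15.** *Each of the first $M/10$ queries to a slow word can be simulated with one sample of its bit.*

*Proof.* Suppose $\nu<M/10$ cells have been seen, and $\alpha$ of them hold $\mathtt a$. A new cell holds $\mathtt a$ with probability
$$p_\xi=\frac{M/2+\xi D-\alpha}{M-\nu}\in[0.4,0.6].$$
Moreover, $p_1-p_0\le\gamma/1.8$. Given a sample $\omega$, answer $\mathtt a$ with probability $(p_0+p_1)/2+\omega(p_1-p_0)/(2\gamma)$. This number lies in $[0,1]$ and has mean $p_\xi$. □

**Proposition 16.** *There is a stored $(M,D,q)$-instance with $q=\min\{M/10,\ M^2/(800D^2)\}$.*

*Proof.* Let $Y=\mathtt a^{M/2}$. Let $X$ be the slow word of $0$ under *yes* and of $1$ under *no*. Each sample contributes at most $\gamma^2$ to the sum in Lemma 14. The total variation distance is at most $\sqrt{2q\gamma^2}\le0.1$. □

### A.5 Two Unknown Words

This section places slow letters behind a hidden offset. Hiding offsets by blanks goes back to [3, 9]. Two further issues arise. The boundary of the random content must not reveal the offset, so we let the randomness fade in gradually. Also, an algorithm may collect a little information about many letters, which we track by a score.

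**Proposition 17.** *For all integers $D\ge1$ and all large $N$, there is a $(1005ND^2,\,cND,\,q)$-instance with $q=c\min\{N,\ N^{2/5}D^{8/5}\}$.*

*Proof.* We fix a large constant $C_1$ and then a sufficiently small $c$. Put
$$J=\lceil C_1q\rceil,\qquad b=\lfloor N/(2J)\rfloor\ge1,\qquad A=2bJ\in[N/2,N].$$
Use slow words with $M=200D^2$, so that $\gamma=1/(100D)$.

*Construction.* Let $\varphi(z)=\max\{0,1-|z-2A|/A\}$. A *content* is a sequence of independent bits $\xi_1,\dots,\xi_{4A}$ with odds
$$\Pr[\xi_z=1]\,/\,\Pr[\xi_z=0]=\varphi(z)^2.$$

A *layout* has $J$ left blocks of $2b$ slots, then $3A$ occupied middle slots, and then $J$ right blocks of $2b$ slots. Draw $o_1,\dots,o_J$ independently and uniformly from $\{0,\dots,2b-1\}$. Occupy the first $o_j$ slots of left block $j$ and the first $2b-o_j$ slots of right block $j$.

The $z$-th occupied slot holds an independent slow word of $\xi_z$, followed by $\mathtt b^D$. Every other slot holds $M+D$ blanks. The total length is $5A(M+D)\le1005ND^2$.

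The words $X,Y$ have independent layouts. Their contents are equal under *yes* and independent under *no*. Let $\sigma,\tau$ be the sums $\sum_jo_j$ of the two layouts, and let $\mu$ be their common mean. Middle slot $i$ of $X$ has rank $i+\sigma$. Occupied slots outside the middle always carry bit $0$.

*Distance.* At least $A$ bits of a content take each value with probability at most $4/5$. Thus every content has probability at most $(4/5)^A$. At most $\binom{4A}j^22^j$ contents lie within edit distance $2j$ of a given one. For $j$ a sufficiently small constant fraction of $A$, this count is at most $1.1^A$. Independent contents therefore have edit distance $\Omega(A)$ with probability at least $0.99$.

The residue arises from the unary code of $(100D+\xi_z)_z$ by repeating each letter $D$ times. Lemmas 8 and 9 give residue distance $\Omega(AD)$.

*A stronger algorithm.* By Lemma 15, an algorithm with $q$ queries can be simulated with

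- at most $q$ requests for layout variables $o_j$;
- at most $q$ samples of bits in middle slots;
- at most $10q/M$ requests to *expose* such a bit, that is, to reveal it exactly.

Put $w=\gamma^2q$, so that $10q/M=500w$. Let $Z$ be the sum of the samples of a slot. We also expose its bit, in a separate free step, as soon as $\gamma|Z|=1$. Exposed slots need no further samples. We fix all private randomness of the algorithm and the simulation.

The *score* of a middle slot is $1$ if it is exposed and $\gamma^2Z^2$ otherwise. Let $\Phi$ be the total score in both words.

*An ideal experiment.* Define $P$ by drawing the layouts as before, but giving middle slot $i$ of either word an independent bit with odds $\varphi(i+\mu)^2$. These bits are independent of the layouts. We show that each real experiment $Q$ gives a transcript within total variation distance $0.05$ of $P$.

A sample raises $\Phi$ in conditional expectation by at most $\gamma^2(1+2\gamma|Z|)\le3\gamma^2$. A requested exposure raises it by at most one, and a free exposure leaves it unchanged. By optional stopping, the event
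$$G=\{\Phi\le50300\,w\text{ at all times}\}$$
has $P(G)\ge0.99$.

Give a sample step weight $\gamma^2$, an exposure weight $1$, and a layout request weight $0$. The number of exposures is at most the final score. Hence the total weight on $G$ is $O(w)$.

*One step.* Fix both layouts, so that layout requests have the same answers in $P$ and $Q$. Consider a step at the unexposed middle slot $i$ of $X$; steps in $Y$ are symmetric. Its samples have likelihood ratio $\lambda^2$, where $\lambda=((1+\gamma)/(1-\gamma))^{Z/2}$. Since $\gamma|Z|\le1$, we have $\lambda\le3$ and $|\lambda-1|\le2\gamma|Z|$.

The *partner* of this slot is middle slot $i+\sigma-\tau$ of $Y$. If the partner is unexposed, let $\lambda'$ be its corresponding quantity. If it does not exist, then $\varphi(i+\sigma)=0$, and we use $\lambda'=1$ and score zero. In these cases, the square roots of the posterior odds of our bit are
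$$\varphi(i+\mu)\lambda\ \text{ under }P,\qquad\varphi(i+\sigma)\lambda\ \text{ under no},\qquad\varphi(i+\sigma)\lambda\lambda'\ \text{ under yes}.$$

Coins with odds $z^2$ and $z'^2$ satisfy $H^2=1-\cos(\arctan z-\arctan z')\le(z-z')^2/2$. Thus the posteriors under $P$ and $Q$ have squared Hellinger distance
$$O(R+\text{score of the partner}),\qquad\text{where }R=\frac{(\sigma-\mu)^2+(\tau-\mu)^2}{A^2}.\tag{2}$$
This bound is trivial if the partner is exposed.

An exposure reveals the bit itself. For a sample, the two answer probabilities differ by $\gamma$ times the difference of the posterior probabilities. In both cases, the squared Hellinger distance of the step is at most its weight times a bound of the form (2).

*Averaging over layouts.* We have $\mathbb E R=O(1/J)$. Under $P$, conditional on the entire transcript, at least $J/2$ layout variables of $X$ remain independent and uniform. Each is $b$ times a fair bit plus an independent uniform element of $\{0,\dots,b-1\}$. Keep these fair bits and one remainder random, and condition on everything else. This shows that $\sigma-\tau$ takes each value with probability $O(1/(b\sqrt J))=O(\sqrt J/A)$.

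Consequently, given a transcript in $G$, the expected partner score at any step is $O(w\sqrt J/A)$. Summing with the weights gives
$$\mathbb E_P\Big[\mathbf 1_G\sum_iH_i^2\Big]=O\left(\frac wJ+\frac{w^2\sqrt J}A\right)=O\left(\frac1{C_1}+\frac{\sqrt{C_1}\,q^{5/2}}{D^4N}\right).$$
Our choice of constants makes this at most $10^{-6}$. Apply Lemma 14 with $\eta=10^{-4}$ to each pair of layouts, average, and use Markov's inequality. We obtain
$$\operatorname{TV}(P,Q)\le0.01+0.01+\sqrt{2\cdot10^{-4}}<0.05.$$
The triangle inequality gives condition 3. □

### A.6 Filtering Offsets

This section proves the upper bounds for padded words over any alphabet. We say that a procedure has *rate* $\rho$ if it reads each cell of an unknown word with probability at most $\rho$.

**Proposition 18.** *Suppose two padded words have residues $U,V$ of length at most $m$, and let $1\le k\le m$ with $m$ large. With success probability $0.9$, we can distinguish $U=V$ from $\operatorname{ed}(U,V)\ge k$ at rate*

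- $\Lambda(m)^{O(1)}\,m/k^2$ *if the second word is known;*
- $\Lambda(m)^{O(1)}\,(m/k^2+m^{1/5}/k^{4/5})$ *otherwise.*

*Proof.* For an integer offset $d$, let $U[p]$ *face* $V[p+d]$ whenever both exist. Let $e(d)$ be the edit distance between the two factors formed by facing letters. It is zero if no letters face each other. Increasing $d$ by one adds or removes at most one letter at each end of the overlap. Hence
$$|e(d+1)-e(d)|\le2.\tag{3}$$

Suppose $U,V$ are cut into pieces $U_i,V_j$, preceded by $\alpha_i,\beta_j$ letters respectively. Write $e_{ij}$ for the corresponding function of $U_i,V_j$, and put $d_{ij}=d+\alpha_i-\beta_j$. Subadditivity under concatenation gives
$$e(d)\le\sum_{i,j}e_{ij}(d_{ij}).\tag{4}$$
If $e(d)=0$, then all terms vanish.

A *$K$-filter* on an interval $W$ is a set of integers in $W$ that contains every integer $d\in W$ with $e(d)=0$ and none with $e(d)\ge K$. We compute filters recursively. Put $t=\lceil\Lambda(m)\rceil$ and $g=\lceil C_0\log m\rceil$ for a large constant $C_0$.

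*Surveys.* Suppose a residue has length at most $L\le m$, and let $\Delta\le L$. Read every cell independently with probability $\rho=\min\{1,gL/\Delta^2\}$. Estimate the number of letters in each prefix by the sampled count divided by $\rho$. Each estimate has variance at most $L/\rho$ and summands bounded by $1/\rho$. By Bernstein's inequality [4], all estimates have error at most $\Delta$, except with probability $O(m)e^{-g/3}$.

*The procedure.* A call receives two padded words, a bound $L$ on their residue lengths, a tolerance $K$, and an interval $W$. It also uses a parameter $s\in[1,\infty]$.

If $K>2L$, return all integers of $W$. Otherwise, if $K\le500t$, read both words and return the exact zeros of $e$ in $W$. In the remaining case, put
$$L'=L/t,\qquad\Delta=\min\{K/(500t),\,s\},$$
so that $1\le\Delta\le L'/250$, and proceed as follows.

1. Survey both words with accuracy $\Delta$. For $i=1,2,\dots$, cut each word after the first cell where its estimate reaches $iL'/2$.
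2. Consider the tolerances $\kappa=2^aK/(40t)\le L'$ with $a=0,1,\dots$. There are at most $g$ of them. For each, select pairs of pieces with probability $p_\kappa=\min\{1,40g^2\kappa/K\}$, in one of the modes below.
3. For each selected pair $(i,j)$, recursively compute a $\kappa$-filter on $W+(i-j)L'/2+[-3\Delta,3\Delta]$, using the length bound $L'$.
4. Return the integers $d\in W$ such that each computed filter has an element within $3\Delta$ of the corresponding number $d+(i-j)L'/2$.

The selection modes are as follows.

- **Stored.** Select each piece of the first word independently with probability $p_\kappa$, and every piece of the second word.
- **Separate.** Select each piece of either word independently with probability $\sqrt{p_\kappa}$.
- **Joint.** Call $(i,j)$ *relevant* if $|d+(i-j)L'/2|\le L'$ for some $d\in W$. Select relevant pairs independently with probability $p_\kappa$.

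The first two modes use $W=\mathbb R$ and $s=\infty$, and select a pair when both its pieces are selected. In these modes, the reads within a piece do not depend on its partner. We make them once per tolerance and reuse them for all partners.

The joint mode is used only while $W$ has length at most $L'$. Each piece then belongs to at most seven relevant pairs. If $W$ is longer, the call runs in separate mode and intersects the result with $W$.

*Correctness.* Suppose the surveys succeed and the recursive filters are correct. Then $\alpha_i-(i-1)L'/2\in[-\Delta,\Delta+1]$, and likewise for $\beta_j$. Therefore
$$|d_{ij}-d-(i-j)L'/2|\le3\Delta.\tag{5}$$
It follows that every $d\in W$ with $e(d)=0$ is returned.

Every piece has residue length within $3\Delta$ of $L'/2$, except that the last may be shorter. Each word thus has at most $3t$ pieces. At a fixed offset in $W$, at most $6t$ pairs contain facing letters. All these pairs are relevant, and each piece belongs to at most three of them.

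Now let $d\in W$ satisfy $e(d)\ge K$. Terms smaller than $K/(20t)$ contribute less than $K/2$ to (4). Every other term satisfies $2\kappa\le e_{ij}(d_{ij})<4\kappa$ for one of the tolerances. Some tolerance therefore accounts for at least $K/(8g\kappa)$ pairs.

Each of these pairs shares a piece with at most four others. We can thus choose at least $K/(40g\kappa)$ of them with no piece in common. In every mode, they are selected independently with probability $p_\kappa$. Except with probability $e^{-g}$, one is selected.

For this pair, (3) and (5) show that every offset admissible in step 4 has $e_{ij}\ge2\kappa-12\Delta\ge\kappa$. Its filter contains no such offset, so $d$ is discarded. At most $2m$ offsets have $e(d)>0$.

The recursion depth is at most $H=\lceil\log_tm\rceil$. As long as the surveys succeed, there are $O((9t^2g)^H)=m^{2+o(1)}$ potential calls. For large $C_0$, a union bound makes all filters correct with probability $0.99$. This bound does not require different calls to be independent.

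*Rates.* In stored and separate mode, let $\theta=1$ and $\theta=\frac12$ respectively, and put $\psi(L,K)=(L/K^2)^\theta$. A survey has rate $O(gt^2)\psi(L,K)$. So does a complete read, because it occurs only when $L/K^2\ge1/(1000t)$.

A piece of an unknown word is selected with probability $p_\kappa^\theta$. Since $\kappa\ge K/(40t)$,
$$p_\kappa^\theta\,\psi(L',\kappa)\le1600g^2\,\psi(L,K).$$
Summing over tolerances and inducting over the depth gives the rate
$$O(gt^2)\cdot O(g^3)^H\cdot\psi(L,K)=\Lambda(m)^{O(1)}\psi(L,K).$$

In joint mode, we start with $W=\{0\}$ and use
$$\psi(L,K)=\frac L{K^2}+\frac L{s^2}+\frac{\sqrt s}K.$$
Again, surveys and complete reads have rate $O(gt^2)\psi(L,K)$, and $p_\kappa\psi(L',\kappa)\le1600g^2\psi(L,K)$.

The length of $W$ grows by at most $6s$ per level. A switch to separate mode therefore occurs only when $L<6sHt$. Its rate is $\Lambda(m)^{O(1)}\sqrt L/K\le\Lambda(m)^{O(1)}\sqrt s/K$. The same induction, with an extra factor seven per level, gives the rate $\Lambda(m)^{O(1)}\psi(L,K)$.

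*The test.* If $\operatorname{ed}(U,V)\ge k$, then either the residue lengths differ by at least $k/2$ or $e(0)\ge k/2$. Survey both words with accuracy $k/10$, and reject if the estimated lengths differ by more than $k/5$. Otherwise, compute a $(k/2)$-filter with $L=m$, and accept exactly when it contains zero.

Stored mode gives the first rate. Joint mode with $s=(mk)^{2/5}$ gives the second. □

### A.7 Proofs of the Main Results

**Section 2.3, Theorems 3 and 4: upper bounds.** Turn a time series into a padded word by blanking every element that equals its predecessor. The residue is the condensed form, and one cell costs at most two reads. By Lemma 7, Proposition 18 solves the identification problem. Stopping after ten times the bound on the expected number of reads gives a worst-case bound with success probability at least $0.8$. □

**Section 2.3, Theorem 3: lower bounds.** Apply Lemma 10 to Proposition 13 with $\ell=16\cdot12300\,k$. This gives $\Omega((n/k)\Lambda(k)^c)$. Apply it to Proposition 16 with $D=16k$ and $M=10\lfloor(m-1)/20\rfloor$. This gives $\Omega(n\min(1,m/k^2))$. The hypotheses hold for small $\varepsilon_0$. □

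**Section 2.3, Theorem 4: lower bound.** In Proposition 17, take $D=\lfloor c'm/k\rfloor$ and $N=\lfloor m/(2011D^2)\rfloor$. A small constant $c'$ makes the residue distance at least $16k$, and $\varepsilon_0\le c'$ ensures $D\ge1$. We have $N=\Theta(k^2/m)$ and
$$q=\Omega\big(\min\{k^2/m,\ m^{6/5}/k^{4/5}\}\big).$$
For $k\ge m^{11/14}$, the number $N$ is large and the second term is the minimum. Lemma 10 gives the claim. □

**Section 3.1, Corollary 5.** Use Proposition 13 with $\ell=\lfloor(m-1)/2\rfloor$. Its two residues encode two fixed prototypes at squared twi-distance $\Omega(m)$. An expansion of either prototype has dtw- and twi-distance zero from that prototype only. The proof of Lemma 10 uses correctness only on these inputs. □

**Section 3.2, Corollary 6.** Let $e$ be the edit distance between the residues. The number of symbol changes needed to make them equal lies between $e/2$ and $e$: one change costs at most two edits, and blanking all unmatched letters suffices.

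Proposition 18 with $m=n$ and $k=\varepsilon n$ gives the upper bound. Proposition 17 with $D=\Theta(1/\varepsilon)$ and $N=\Theta(\varepsilon^2n)$ gives the lower bound.

Finally, by [3, Lemma 2.5], an $\varepsilon$-tester for balanced parentheses of two types and length $4n$ yields a $\Theta(\varepsilon)$-tester for residual-string equality of length $n$ with the same number of queries. □

## References

[1] A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. *FOCS*, 2010. arXiv:1005.4033.

[2] I. Boneh, S. Golan, and T. Kociumaka. Dynamic time warping in the low-distance regime. arXiv:2609.40249, 2026.

[3] E. Fischer, F. Magniez, and T. Starikovskaya. Improved bounds for testing Dyck languages. *SODA*, 2018. arXiv:1707.06606.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

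[5] T. Jackman, D. Palit, and S. Raskhodnikova. Query complexity of testing structured parenthesis languages. arXiv:2609.37431, 2026.

[6] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

[7] B. Jain. Making the dynamic time warping distance warping-invariant. arXiv:1903.01454, 2019.

[8] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[9] M. Parnas, D. Ron, and R. Rubinfeld. Testing membership in parenthesis languages. *Random Structures & Algorithms*, 2003.

[10] H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 1978.

[11] H. Strauss. Near-optimal bounds for testing residual-string equality and parenthesis languages. arXiv:2609.35746, 2026.
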